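# The Sharp Parameter Range for Subspace Clustering via Tangent Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conic subspace clustering (CSC)*, due to Jalali and Willett, links two samples when a direction determined by the pair and by a parameter $\beta$ lies in a tangent cone of the data hull. True positives require a small $\beta$, and avoiding false positives requires a large one. It was left open whether any $\beta$ does both when the subspaces are dependent. This paper determines the range. With $q^{d/2}$ random samples on each of $e^{o(d)}$ subspaces of dimension $d$, CSC recovers every label when
$$\max\{1,\sqrt{q-1}\}<\beta<\sqrt{q(q-1)}\,/\,(2-q)_+ ,$$
for every arrangement whose affinity is bounded away from one. Both endpoints are sharp, and the sample threshold of the method is $(4/3)^{d/2}$. We also find the exact exponent of the true positive rate in every row, and give explicit values of $\beta$ that exclude false positives for dependent and for intersecting subspaces.

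## 1 Introduction

Many high-dimensional data sets are well described by a few linear subspaces. Given $N$ unit vectors on subspaces $S_1,\dots,S_k\subset\mathbb R^n$, *subspace clustering* asks which vectors share a subspace. Most methods build an *affinity matrix* on the samples and pass it to spectral clustering.

The usual benchmark is the *random-sample model*, in which $N_t$ independent uniform samples are drawn from the unit sphere of each $S_t$. Let $P_t$ be the orthogonal projector onto $S_t$ and $d_t=\dim S_t$. When every $d_t$ equals $d$, the difficulty of an arrangement is measured by
$$\mathrm{aff}:=\max_{s\ne t}\sqrt{\operatorname{tr}(P_sP_t)/d}\in[0,1].$$
The guarantees in [18] for sparse subspace clustering [4], and in [8] for thresholding, need an affinity that decays with $N$. The end-to-end analysis of $K$-subspaces in [20] needs $\mathrm{aff}\le1/2$ and $d\gtrsim\log^3N$. Li and Gu [12] allow affinity near one when $d\gg\log N$, and bound the fraction of misclassified points.

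Jalali and Willett [9] proposed reading the affinities off the tangent cones of the convex hull of the data. They gave an upper bound $\beta_{U,\rho}$ on $\beta$ that ensures a true positive rate $\rho$ [9, Theorems 4 and 6]. They also gave conditions under which the level $\beta_L$, above which false positives disappear, is finite. They computed $\beta_L$ only for independent subspaces, and asked whether the range between the two bounds is otherwise nonempty. We know of no later guarantee for CSC.

### 1.1 Our contributions

Our main result, Theorem 2, gives the sharp range of $\beta$ for exact clustering in high dimension, at any fixed affinity below one (Section 3). It also shows that CSC cannot work with subexponentially many samples, unlike the methods above.

In Section 4 we improve the deterministic true positive bound of [9]. We also prove an upper bound that identifies the true positive rate in the random-sample model, and which corrects [9, Theorem 6].

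In Section 5 we bound $\beta_L$ explicitly. For random subspaces, the requirement $n>kd$ of [9] becomes $n\ge C(d+\log k)$. Section 6 shows that the true positives are spread well enough for the spectral step to be exact. The proofs are in the Appendix.

## 2 Conic Subspace Clustering via Caps: Intuition and Algorithm

Let $X^t$ be the samples from $S_t$ and $X=\bigcup_tX^t$, with no two samples equal up to sign. Let $Z$ be either $X$ or the symmetrized set $X\cup(-X)$. Both appear in [9], and our results hold for both unless stated otherwise. The tangent cone at a sample $x$ is
$$\mathcal W_N(x)=\Big\{\sum_{u\in Z}\lambda_u(u-x):\lambda_u\ge0\Big\}.$$
For a second sample $x'$, write
$$h=1/\beta,\qquad \xi=|\langle x,x'\rangle|,\qquad v=-\operatorname{sign}(\langle x,x'\rangle)\,x'=-\xi x+\sqrt{1-\xi^2}\,w,$$
where $w\perp x$ is a unit vector and $\operatorname{sign}(0)=1$. The procedure $\mathrm{CSC}_1(\beta)$ of [9] *accepts* $(x,x')$, and sets $A(x,x')=1$, when
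$$\beta v-x\in\mathcal W_N(x).$$
All other entries of $A$, including the diagonal, are zero. An accepted pair is a *true positive* if both samples lie in one $X^t$, and a *false positive* otherwise. For $\beta\le1$ the symmetrized test accepts every pair, so we take $\beta>1$ throughout.

The variant of spectral clustering is not specified in [9]. We fix the following one and call the whole procedure $\mathrm{CSC}(\beta)$.

> Join $x$ and $x'$ when $A(x,x')=A(x',x)=1$. Let the columns of $U\in\mathbb R^{N\times k}$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of the unnormalized Laplacian. Split the rows of $U$ into $k$ groups by single linkage, or by optimal $k$-means.

Define the *test angle* $\gamma=\gamma(\xi)\in(0,\pi/2)$ by
$$\tan\gamma=\frac{\xi+h}{\sqrt{1-\xi^2}}.\tag{1}$$
It increases strictly with $\xi$, and $\beta v-x$ makes the angle $\pi/2+\gamma$ with $x$. The test compares $\gamma$ with the size of the empty spherical caps next to $x$. The *covering radius* of a set in a subspace $S$ is the largest angle from a unit vector of $S$ to that set.

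**Proposition 1.** *(i) If $x,x'$ lie in a subspace $S$ in which $X\cap S$ has covering radius at most $\gamma$, then $(x,x')$ is accepted.*

*(ii) If $(x,x')$ is accepted, then some sample $u\ne x,x'$ satisfies $|\langle u,\ x\cos\gamma+w\sin\gamma\rangle|\ge\cos\gamma$.*

Part (ii) is a version of the empty-ball criterion of Gabriel and Sokal [7].

## 3 Theoretical Guarantees

The *high-dimensional regime* is the random-sample model with
$$d_t=d\to\infty,\qquad N_t=m,\qquad m^{2/d}\to q\in(1,\infty),\qquad \log k=o(d).$$
The ambient dimension and the subspaces may depend on $d$ in any way. "With high probability" means with probability tending to one. Define $\psi\in(0,\pi/2)$ by $\sin\psi=q^{-1/2}$, and set
$$\beta_-=\max\{1,\sqrt{q-1}\},\qquad \beta_+=\begin{cases}\dfrac{\sqrt{q(q-1)}}{2-q},&q<2,\\[2mm] \infty,&q\ge2.\end{cases}$$
Then $\beta_-<\beta_+$ if and only if $q>4/3$.

**Theorem 2** (Sharp range for exact clustering). *In the high-dimensional regime, fix $\beta>1$. The following hold with high probability, with constants $c>0$ independent of $d$.*

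*(a) Suppose $\beta_-<\beta<\beta_+$. For any arrangement, every row of $A$ has true positive rate $R^{d+o(d)}$, uniformly over rows, where*
$$R=\cos\big(\psi-\arcsin(\beta^{-1}\cos\psi)\big)\in(\sin\psi,1).\tag{2}$$
*If also $\mathrm{aff}\le a$ for a fixed $a<1$, then every row has at most $e^{-cd}$ times as many false positives as true positives, and $\mathrm{CSC}(\beta)$ returns exactly the true partition.*

*(b) Suppose $\beta>\beta_+$. For any arrangement, all but a fraction $e^{-cd}$ of the samples have a zero row and a zero column in $A$. If $q<4/3$, this holds for all $\beta>1$ simultaneously. If $q<5/4$, then $A=0$ for all $\beta>1$.*

*(c) Suppose $\beta<\beta_-$. For any arrangement, every row has true positive rate one. However, there are arrangements with $k$ fixed and affinity bounded away from one for which every pair is accepted.*

By (b) and (c), no other post-processing of $A$ widens the range in (a), apart from its endpoints. The upper endpoint is sharp for every arrangement, and the lower one in the worst case. Adding samples only enlarges the cones, so (b) also gives $A=0$ with high probability when $m=e^{o(d)}$.

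The threshold $q=4/3$ corresponds to $\psi=\pi/3$. The same cap computation produces $(4/3)^{d/2}$ in lattice sieving [14].

### 3.1 Examples

The range $(\beta_-,\beta_+)$ is $(1,\sqrt3)$ for $q=3/2$, is $(1,\infty)$ for $q=2$, and is $(2,\infty)$ for $q=5$. It does not depend on the affinity. For instance, it applies unchanged to subspaces that share 99% of their dimensions and are otherwise orthogonal.

It also applies to the *random-subspace model* (independent Haar-distributed subspaces) whenever $n\ge(1+\epsilon)d$. There $\operatorname{tr}(P_sP_t)/d$ is an average of $d$ variables with law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. Each exceeds $1/(1+\epsilon/2)$ with exponentially small probability, so a union bound keeps the affinity away from one.

## 4 Guarantees on True Positive Rates

Let $\mathcal W_N^t(x)$ be the tangent cone built from $X^t$ alone.

**Theorem 3** (Deterministic condition for any true positive rate). *Let $x\in X^t$, and suppose $x+\mathcal W^t_N(x)$ contains the origin-centered ball of radius $\tan\theta>0$ in $S_t\cap\{x\}^\perp$. Suppose a fraction $\rho$ of the other samples of $X^t$ have $\xi\ge\cos\tilde\theta$, where $\tilde\theta\le\pi/2$. Then the row of $x$ has true positive rate at least $\rho$ whenever*
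$$\beta\,\sin(\tilde\theta-\theta)\le\sin\theta .\tag{3}$$

For $\tilde\theta>\theta$, the bound in [9, Theorem 4] is $\sin^2\theta/(\cos\theta-\cos\tilde\theta)$. The bound in (3) is larger by the factor $1+\cot\theta\,\tan\frac{\tilde\theta-\theta}2$, and regular polygons attain it.

The main technical step is a bound in the opposite direction. It holds in every row, and covers true and false positives together. Suppose $h<\tan\psi$. For $b\in(0,1]$, let $\zeta_b\in(0,1)$ be the unique solution of
$$\sqrt{1-\zeta^2}=(b\zeta+h)\cot\psi,\tag{4}$$
and let $R(b)$ be the common value of the two sides. The function $R(b)$ is strictly increasing. Substitution shows that $\zeta_1=\sin(\psi-\arcsin(h\cos\psi))$, so $R(1)$ is given by the formula for $R$ in (2).

**Theorem 4** (Upper bound on the positives in every row). *In the high-dimensional regime, fix $h<\tan\psi$, $b\in(0,1]$ and $G>R(b)$. For any arrangement, with high probability:*

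*(i) for every sample $x$ and every $s$ with $\|P_sx\|\le b$, at most $\max\{mG^d,d^2\}$ samples $x'\in X^s$ have $A(x,x')=1$;*

*(ii) if $b=1$, at most $N^2G^d$ pairs are accepted in total.*

*If $\tan\psi>1$, the same holds with $h=1$ for the pairs that are accepted for some $\beta>1$.*

Together with Theorem 2(c), this shows that for every fixed $\rho\in(0,1]$ the threshold for a true positive rate $\rho$ is $q=1+\beta^2$.

It also shows that [9, Theorem 6] fails in high dimension. Its proof takes the angle between two samples to be uniform, which is true only for $d=2$. For $q=4/3$ and $\rho=0.4$, that theorem admits values of $\beta$ approaching $\sin^2\frac\pi6/(\cos\frac\pi6-\cos\frac\pi5)>4$. By Theorem 2(b), almost every row is then zero for each fixed $\beta>1$.

## 5 Guarantees for Zero False Positives

Let $\beta_L$ be the supremum of the values $\beta>1$ that produce a false positive, with $\beta_L=1$ if there are none. Let $\mu=\max_{s\ne t}\|P_sP_t\|$ be the cosine of the smallest angle between two of the subspaces.

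**Theorem 5** (Deterministic bound on $\beta_L$). *If $\mu<1/2$, then for any number of subspaces, any dimensions and any samples,*
$$\beta_L\le\max\Big\{1,\frac{\mu}{1-2\mu}\Big\}.\tag{5}$$
*For every $\mu\le1/\sqrt5$ some configuration attains equality. For $\mu=1/2$ and the symmetrized hull, $\beta_L$ can be infinite.*

*In the random-subspace model, $\beta_L=1$ for all samples with probability at least $1-\delta$, provided $n\ge C(\max_td_t+\log(k/\delta))$ for an absolute constant $C$.*

The proof adapts the least-squares dual certificate of Fuchs [6]. The value $1/3$, up to which (5) equals one, is the classical coherence bound for 2-sparse recovery; see [2] for subspaces. Since (5) does not deteriorate as samples are added, it gives a guarantee in every dimension.

**Corollary 6** (The ideal affinity matrix). *In the random-sample model with all $d_t\ge2$, let $\mu<1/2$ and let $\beta$ exceed the right side of (5). Suppose that for all $t$,*
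$$N_t\ge7\sqrt{d_t}\,(1+\beta^2)^{(d_t-1)/2}\big(d_t\log(5\beta d_t)+\log(k/\delta)\big).$$
*Then, with probability at least $1-\delta$, a pair is accepted if and only if it comes from one subspace.*

By Theorem 4, the base $1+\beta^2$ cannot be lowered. Intersecting subspaces have $\mu=1$, and for them we use the affinity.

**Theorem 7** (Zero false positives for intersecting subspaces). *In the high-dimensional regime, suppose $\mathrm{aff}^2\le\tau$ for a fixed $\tau>0$, and*
$$\frac1\beta<q^{-3/2}-\frac14\sqrt{(1+\tau)^{1+\tau}\,\tau^{-\tau}}.$$
*Then with high probability there are no false positives.*

For example, take $q=2$ and $\mathrm{aff}\le1/2$, which allows intersections of dimension $d/4$. Every fixed $\beta\ge86$ then gives a block diagonal affinity matrix and exact clustering.

## 6 Distribution of True Positives and the Spectral Step

By Proposition 1(i), each diagonal block of $A$ contains a graph obtained by thresholding inner products. Such graphs expand.

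**Lemma 8.** *In the high-dimensional regime, fix $0<\zeta<\cos\psi$. Let $p$ be the probability that two samples from one subspace have $\xi\ge\zeta$. With high probability, for every $t$, the graph on $X^t$ joining such pairs has minimum degree at least $pm/3$ and second Laplacian eigenvalue at least $(1-\zeta)pm/3$.*

Results of this type are known. Liu, Mohanty, Schramm and Yang [13] treat one-sided thresholds, and decoupling followed by matrix concentration is used in [12, 5]. We include a proof by that method for the two-sided version.

**Lemma 9.** *Consider a graph with $k$ clusters of size $m$, and let $N=km$. Suppose each cluster induces a graph with second Laplacian eigenvalue at least $g>0$, and each vertex has at most $D$ neighbors outside its cluster. Put $\kappa=4D\log N/g+N^{-1/2}$. If $k\kappa\to0$, then the spectral step of Section 2 eventually returns exactly the clusters.*

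At any fixed affinity below one, all samples satisfy $\|P_sx\|\le b<1$ for the subspaces other than their own. Since $R(b)<R(1)$, the ratio $D/g$ is then exponentially small. This is why the range in Theorem 2 does not depend on the affinity.

## 7 Discussions and Future Directions

CSC tolerates any fixed affinity below one, and in high dimension it needs $(4/3)^{d/2}$ samples per subspace. It is therefore suited to densely sampled subspaces of small dimension, where Corollary 6 applies.

**Remaining Questions.** Theorem 2 does not decide the endpoints $\beta=\beta_\pm$. We do not know the worst-case value of $\beta_L$ for $1/\sqrt5<\mu<1/2$, and we do not claim that Theorem 7 is sharp.

**Extensions.** All of our results concern noiseless data, and the high-dimensional ones assume equal dimensions and sample sizes. Linking pairs that are accepted in only one direction would require a version of Theorem 4(i) for columns.

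# Appendix

We use the following standard facts. In them, $u$ is uniform on the unit sphere of a subspace $S$ of dimension $d\ge2$, and $0<r<\pi/2$.

**(F1) Caps.** For a unit vector $y\in S$,
$$(2\pi d)^{-1/2}\sin^{d-1}r\le\mathbb P(\langle y,u\rangle\ge\cos r)\le\tfrac12\sin^{d-1}r .$$
Indeed, the probability is proportional to $\int_0^{\sin r}z^{d-2}(1-z^2)^{-1/2}dz$. Its ratio to $\sin^{d-1}r$ therefore increases from $\mathrm{vol}(B^{d-1})/(d\,\mathrm{vol}(B^d))\ge(2\pi d)^{-1/2}$ to $1/2$, where $B^j$ is the unit ball of $\mathbb R^j$. The upper bound extends to every $y$ whose projection onto $S$ has norm at most one.

**(F2) Covering.** The covering radius of $m$ independent copies of $u$ exceeds $r$ with probability at most
$$(1+\pi d/r)^d\exp\big(-m\sin^{d-1}r/(7\sqrt d)\big).$$
To see this, take a net of angular mesh $r/d$ and size at most $(1+\pi d/r)^d$. It suffices that each cap of radius $(1-1/d)r$ about a net point contains a sample. By (F1) and concavity of the sine, each such cap has measure at least $\sin^{d-1}r/(e\sqrt{2\pi d})$.

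**(F3) Chernoff.** A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\mathbb P(\Sigma\ge M)\le2^{-M}$ for $M\ge6\,\mathbb E\Sigma$.

**(F4) Projections.** For $d\ge3$, the projection of $u$ onto a $(d-2)$-dimensional subspace of $S$ is uniform in the unit ball. For $l<d$ and $\delta<1$, its projection onto an $l$-dimensional subspace of $S$ has squared norm at most $\delta l/d$ with probability at most $(e\delta)^{l/2}$ [3, Lemma 2.2].

**(F5) Blaschke–Santaló** [17]. An origin-symmetric convex body $H$ and its polar satisfy $\mathrm{vol}(H)\,\mathrm{vol}(H^\circ)\le\mathrm{vol}(B)^2$, where $B$ is the unit ball.

**(F6) Maurey** [15]. A convex combination of vectors of norm at most $\ell$ is within $\ell/\sqrt J$ of an average of $J$ of them, repetitions allowed.

**(F7) Matrix Chernoff.** Let $w_1,\dots,w_j$ be i.i.d. in a separable Hilbert space, with $\|w_i\|^2\le\Lambda$ and $j\|\mathbb E\,w_1\otimes w_1\|\le\nu$. For $\Lambda/\nu\le\epsilon\le1$,
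$$\mathbb P\Big(\Big\|\sum_iw_i\otimes w_i\Big\|>(1+\epsilon)\nu\Big)\le2(1+j\Lambda/\nu)\,e^{-\epsilon^2\nu/(3\Lambda)} .$$
This is [19, Theorem 7.2.1], applied with the top eigenvalue of the mean raised to $\nu$. Increasing finite-rank projections give the infinite-dimensional case.

## A Details on the Cone Membership Test

Call $y$ a *certificate* for $(x,x')$ if
$$\langle y,x\rangle=1,\qquad|\langle y,u\rangle|\le1\ \text{ for all }u\in X,\qquad\langle y,v\rangle>h .$$
Such a $y$ is nonpositive on $\mathcal W_N(x)$ and positive on $\beta v-x$. Hence a pair with a certificate is rejected.

### A.1 Proof of Proposition 1

(i) Suppose the pair is rejected. Separation within $S$ gives a unit vector $y\in S$ with $\langle y,\beta v-x\rangle>0$ and $\langle y,u-x\rangle\le0$ for all $u\in X\cap S$. Thus $x$ is a point of $X\cap S$ nearest to $y$, so $\angle(x,y)\le\gamma$. The triangle inequality gives $\angle(x,\beta v-x)<\gamma+\pi/2$, a contradiction.

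(ii) Let $y_\sigma=x+\frac{\xi+\sigma}{\sqrt{1-\xi^2}}\,w$. Then $\langle y_\sigma,x\rangle=1$, $\langle y_\sigma,v\rangle=\sigma$ and $y_h=x+w\tan\gamma$. If the conclusion fails, then $|\langle y_h,u\rangle|<1$ for all samples $u\ne x,x'$. So $y_\sigma$ is a certificate for $\sigma\in(h,1)$ close to $h$. ∎

## B Guarantees for No False Positives

### B.1 Proof of Theorem 5

Let $x\in X^1$ and $x'\in X^2$. Let $\sigma\le1$ be the reciprocal of the right side of (5), so that $\mu(1+\sigma)\le1-\mu$.

Give $S_1\times S_2$ the norm $\|y_1\|+\|y_2\|$. The map $(y_1,y_2)\mapsto(y_1+P_1y_2,\ y_2+P_2y_1)$ is within $\mu$ of the identity in operator norm. Hence there is $y=y_1+y_2$ with
$$P_1y=x,\qquad P_2y=\sigma v,\qquad\|y_1\|+\|y_2\|\le\frac{1+\sigma}{1-\mu}.$$
For $t\ge3$ we get $\|P_ty\|\le\mu(1+\sigma)/(1-\mu)\le1$. So $y$ is a certificate whenever $h<\sigma$, which proves (5).

For $\mu\le1/3$, equality is automatic. For $1/3<\mu\le1/\sqrt5$, take unit vectors $x,v$ with $\langle x,v\rangle=-\mu$, and a unit vector $e$ orthogonal to both. Put
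$$\alpha=\frac\mu{1-\mu},\qquad u_\pm=\alpha(x+v)\pm\sqrt{1-2\alpha\mu}\;e .$$
These are unit vectors with $\langle u_\pm,x\rangle=\langle u_\pm,v\rangle=\mu$. Also $\langle u_+,u_-\rangle=4\alpha\mu-1$, which lies in $[-\mu,\mu]$ for this range of $\mu$. Take $x,v,u_+,u_-$ as samples on four lines. Then
$$\tfrac12(u_+-x)+\tfrac12(u_--x)=(1-\alpha)\Big(\frac\mu{1-2\mu}\,v-x\Big),$$
so $(x,v)$ is a false positive at $\beta=\mu/(1-2\mu)$.

For $\mu=1/2$, take $\langle x,v\rangle=-1/2$ and the samples $x,v,x+v$ on three lines. The symmetrized cone at $x$ contains $v$ and $-x$, and hence $\beta v-x$ for every $\beta$.

In the random-subspace model, put $d=\max_td_t$. The norm $\|P_sP_t\|$ is at most twice the maximum of $\|P_su\|$ over a $\frac12$-net of the unit sphere of $S_t$, of size at most $5^d$. Each $\|P_su\|$ is distributed as a 1-Lipschitz function on the unit sphere of $\mathbb R^n$ with mean at most $\sqrt{d/n}$. For $n\ge144d$, Lévy's concentration inequality gives $\mathbb P(\|P_su\|>1/6)\le2e^{-cn}$ with $c$ absolute. Hence $\mathbb P(\mu>1/3)\le2k^25^de^{-cn}\le\delta$ for $C$ large. ∎

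### B.2 Proof of Corollary 6

Put $r=\arctan h$. Then $r\ge\pi/(4\beta)$ and $\sin r=(1+\beta^2)^{-1/2}$. By (F2), with probability at least $1-\delta$, every $X^t$ has covering radius at most $r$ in $S_t$. Every pair has $\gamma\ge r$, so Proposition 1(i) accepts all pairs within a subspace. Theorem 5 rejects the others. ∎

### B.3 Proof of Theorem 7

Put $F(\tau)=\frac12\sqrt{(1+\tau)^{1+\tau}\tau^{-\tau}}$. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $c_i\in[0,1]$ satisfy $\sum_ic_i\le\tau d$. We claim that
$$\mathbb E\Big(\sum_ic_iu_i^2\Big)^{d/2}\le(F(\tau)+o(1))^d.\tag{6}$$
Let $g$ be standard Gaussian in $\mathbb R^d$ and $\vartheta=1/(2+2\tau)$. We have $z^{d/2}\le(d/(2e\vartheta))^{d/2}e^{\vartheta z}$ for $z\ge0$, and $1-2\vartheta c_i\ge(1-2\vartheta)^{c_i}$. Therefore
$$\mathbb E\Big(\sum_ic_ig_i^2\Big)^{d/2}\le\Big(\frac{d(1+\tau)}e\Big)^{d/2}\Big(\frac{1+\tau}\tau\Big)^{\tau d/2}.$$
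Dividing by $\mathbb E\|g\|^d=2^{d/2}\Gamma(d)/\Gamma(d/2)=(4d/e)^{d/2}e^{o(d)}$ gives (6).

For $x\in X^t$ and $x'\in X^s$ with $s\ne t$, the variable $\xi$ is distributed as $\|P_sx\|\,|u_1|$ with independent factors. Apply (6) to the first factor, and to the second with $\tau$ arbitrarily small. Since $F(0+)=1/2$, we get $(\mathbb E\xi^d)^{1/d}\le F(\tau)/2+o(1)$.

By (1), $\sin\gamma\le\xi+h$. Condition on $x,x'$ and apply Proposition 1(ii) and (F1). Minkowski's inequality then gives
$$\mathbb P(A(x,x')=1)\le N\,\mathbb E(\xi+h)^{d-1}\le N\big(h+F(\tau)/2+o(1)\big)^{d-1}.$$
There are at most $N^2$ pairs and $N^3=q^{3d/2}e^{o(d)}$, so a union bound finishes the proof. ∎

## C True Positive Rates

### C.1 Proof of Theorem 3

Let $x'\in X^t$ and write $\xi=\cos\phi$. Then
$$x+\frac{\beta v-x}{1+\beta\cos\phi}=\frac{\beta\sin\phi}{1+\beta\cos\phi}\,w .$$
So the pair is accepted if the coefficient of $w$ is at most $\tan\theta$. This condition rearranges to $\beta\sin(\phi-\theta)\le\sin\theta$, which follows from (3) when $\phi\le\tilde\theta$.

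If $X$ is a regular polygon, then $(x+\mathcal W_N(x))\cap\{x\}^\perp$ is a symmetric interval. With $\tan\theta$ its half-length, the condition is also necessary. ∎

### C.2 Proof of Theorem 4

We show that an accepted sample either has a large inner product with $x$ or projects into a convex body of small volume. Estimating the volume of a random polar body by counting directions follows [16, 11]. Bounding the size of a tangent cone through the Blaschke–Santaló inequality appears in [10].

Put $\zeta=\zeta_b$ and $\lambda=b\zeta+h$. By (4), we can fix $r\in(0,\psi)$ and $\epsilon>0$ with
$$\sqrt{1-\zeta^2}\le G_1:=\lambda\cot r+\epsilon<G .$$
Fix a sample $x$ and an index $s$. Choose a $(d-2)$-dimensional subspace $E\subset S_s\cap\{x\}^\perp$, depending only on $x$ and $s$. Let $P_E$ be its projector and $B$ its unit ball. For a sample $u\ne x$, and a set $I$ of such samples, define
$$p_u=\frac{P_Eu}{1-|\langle x,u\rangle|},\qquad H_I=\operatorname{conv}\big(\{\pm p_u:u\in I\}\cup(\cot r)B\big).$$

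**Step 1: accepted samples lie in a hull of the others.** We claim that
$$A(x,x')=1\ \Longrightarrow\ P_Ex'\in(\xi+h)\operatorname{conv}\{\pm p_u:u\ne x,x'\}.\tag{7}$$
Suppose the inclusion fails. The hull is symmetric, so separation gives $z\in E$ with $\langle z,v\rangle>\xi+h$ and $|\langle z,p_u\rangle|\le1$ for all $u\ne x,x'$. Since $h<1$, we may shrink $z$ so that also $\langle z,v\rangle\le\xi+1$.

Put $y=x+z$. Then $\langle y,x\rangle=1$ and $\langle y,v\rangle\in(h,1]$. For every other sample, $|\langle y,u\rangle|\le|\langle x,u\rangle|+|\langle z,u\rangle|\le1$. So $y$ is a certificate, which proves (7).

A pair accepted for some $\beta>1$ satisfies the inclusion in (7) with $h=1$. Below we use acceptance only through (7), so the last sentence of the theorem is covered as well.

**Step 2: the hull has small volume.** By (F1), a given pair of samples has $\xi>1-\eta$ with probability at most $(2\eta)^{(d-1)/2}$. Fix $\eta>0$ so small that, with high probability, no pair does. Then $\|p_u\|\le1/\eta$ for all $u$.

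Let $f(u)$ be the fraction of unit vectors $e\in E$ with $|\langle e,p_u\rangle|>\cot r$. That inequality implies $|\langle x\cos r\pm e\sin r,\,u\rangle|>\cos r$ for one choice of sign. So (F1) gives, whichever subspace each $u$ comes from,
$$\sum_{u\ne x}\mathbb E[f(u)\mid x]\le2N\sin^{d-1}r\to0 .$$
When $\|p_u\|\le1/\eta$, (F1) applied in $E$ shows that $f(u)$ is exponentially small, and in particular at most $d^{-2}$ for large $d$. Given $x$, apply (F3) to the independent variables $d^2f(u)\mathbf 1\{\|p_u\|\le1/\eta\}$. Their sum reaches $d^2/2$ with probability at most $2^{-d^2/2}$.

Let $\mathcal G$ be the event that, for all $x$ and $s$, every $\|p_u\|\le1/\eta$ and $\sum_uf(u)\le1/2$. There are $Nk=e^{O(d)}$ choices of $(x,s)$, so $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, for every $I$, the polar $H_I^\circ$ contains $e\tan r$ for at least half of the unit vectors $e\in E$. Hence $\mathrm{vol}(H_I^\circ)\ge\frac12(\tan r)^{d-2}\mathrm{vol}(B)$, and (F5) gives
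$$\mathrm{vol}(H_I)\le2(\cot r)^{d-2}\,\mathrm{vol}(B).\tag{8}$$

**Step 3: one pair.** From now on, condition on a value of $x$ with $\|P_sx\|\le b$. Call $x'\in X^s\setminus(I\cup\{x\})$ an *$I$-candidate* if
$$|\langle x,x'\rangle|>b\zeta\qquad\text{or}\qquad P_Ex'\in(\lambda+\epsilon\tan r)H_I .$$
Fix the indices in $I$, and condition on values of those samples for which (8) holds. The remaining samples of $X^s$ are then $I$-candidates independently. By (F1), (F4) and (8), each is one with probability at most
$$(1-\zeta^2)^{(d-1)/2}+2(\lambda\cot r+\epsilon)^{d-2}\le\pi_d:=G_1^{d-1}+2G_1^{d-2}=o(G^d).$$
By (7), an accepted $x'$ is an $I$-candidate for $I=X\setminus\{x,x'\}$. So $\mathbb P(\{A(x,x')=1\}\cap\mathcal G)\le\pi_d$. For $b=1$ this applies to every pair, and Markov's inequality proves (ii).

**Step 4: a whole row.** The samples being tested also generate the cone. We remove this dependence by splitting them at random.

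Put $J=\lceil(\lambda/(\eta\epsilon))^2\rceil$ and $\alpha=2^{-J-2}$. Neither depends on $d$. Suppose $\mathcal G$ holds and $x'\in X^s$ is accepted with $\xi\le b\zeta$. By (7) and (F6), there is a set $I(x')$ of at most $J$ samples, other than $x$ and $x'$, such that
$$P_Ex'\in\lambda H_{I(x')}+\epsilon B\subset(\lambda+\epsilon\tan r)H_{I(x')}.$$
If instead $\xi>b\zeta$, put $I(x')=\emptyset$. In both cases, $x'$ is an $I$-candidate whenever $I(x')\subset I$ and $x'\notin I$.

Now place each sample other than $x$ in $I$ by an independent fair coin. Given the data, let $M_0$ be the number of accepted $x'\in X^s$. On $\mathcal G$, the number of these that are $I$-candidates is at most $M_0$, and its mean over the coins is at least $2\alpha M_0$. It is therefore at least $\alpha M_0$ with probability at least $\alpha$. With $M=\max\{mG^d,d^2\}$, this gives
$$\alpha\,\mathbb P(\mathcal G\cap\{M_0\ge M\})\le\mathbb P\big(\text{(8) holds for }I\text{, and there are at least }\alpha M\ I\text{-candidates}\big).$$
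For large $d$ we have $\alpha M\ge6m\pi_d$. By Step 3 and (F3), the right side is at most $2^{-\alpha M}\le2^{-\alpha d^2}$. A union bound over the $e^{O(d)}$ choices of $(x,s)$ proves (i). ∎

## D The Spectral Step and the Main Theorem

### D.1 Proof of Lemma 8

By (F1), $p=(1-\zeta^2)^{d/2}e^{o(d)}$, so $pm$ grows exponentially. Each failure probability below is doubly exponentially small, so it suffices to treat one subspace.

Split $X^t$ by index into halves $Y$ and $Y'$, and keep only the edges between them. This can only decrease degrees and Laplacian eigenvalues. By the binomial Chernoff bound, all degrees are now $(1+o(1))pm/2$.

Let $K(u,u')=\mathbf 1\{|\langle u,u'\rangle|\ge\zeta\}-p$, and let $T$ be the operator with kernel $K$ on $L^2$ of the uniform probability measure. By the Funk–Hecke formula [1], $T$ vanishes on harmonics of degree zero or odd degree. On even degree $l\ge2$, its eigenvalue is $\mathbb E[g_l(u_1)\mathbf 1\{|u_1|\ge\zeta\}]$, where
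$$g_l(z)=\mathbb E\big(z+i\sqrt{1-z^2}\,\omega\big)^l$$
is Laplace's formula for the normalized Gegenbauer polynomial. Here $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The quantity in parentheses has modulus at most one, so $|g_l(z)|\le z^2+1/(d-1)$. By (F1), $\mathbb E[u_1^2\mid|u_1|\ge\zeta]\to\zeta^2$. Hence $\|T\|\le(\zeta^2+o(1))p\le\zeta p$ for large $d$.

We apply (F7) twice, with $\epsilon=1/d$. First take the functions $K(u,\cdot)$ for $u\in Y$. They have squared norm at most $p$ and second moment operator $T^2$. So their Gram matrix $\Sigma$ satisfies $\|\Sigma\|\le(1+\epsilon)|Y|\zeta^2p^2$.

Next let $C=(K(u,u'))_{u\in Y,\,u'\in Y'}$. Given $Y$, its columns are i.i.d. with second moment matrix $\Sigma$. Replace by zero every column of squared norm above $3p|Y|$. This can only decrease the second moment matrix, and by the degree estimate it changes no column. A second use of (F7) gives
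$$\|C\|^2\le(1+\epsilon)^2|Y||Y'|\zeta^2p^2 .$$
In both applications, $\nu/\Lambda$ is of order $pm$.

The Laplacian of our bipartite graph is within $\|C\|+o(pm)$, in operator norm, of $p$ times the Laplacian of the complete bipartite graph. The complete bipartite Laplacian has second eigenvalue $\lfloor m/2\rfloor$. Weyl's inequality gives a second eigenvalue of at least $(1-\zeta-o(1))pm/2$. ∎

### D.2 Proof of Lemma 9

Write the Laplacian as $L_0+L_1$, where $L_0$ comes from the edges within clusters. The matrix $L_1$ has norm at most $2D$ on both $\ell_2$ and $\ell_\infty$. So the $k$ smallest eigenvalues of $L_0+L_1$ are at most $2D$, and each column $f$ of $U$ satisfies $\|L_0f\|_\infty\le4D\|f\|_\infty$.

Let $\Pi$ be the projector that averages over each cluster, and let $T=\log N/g$. The matrices $e^{-tL_0}$ are stochastic, and $\|f\|_\infty\ge N^{-1/2}$. Therefore
$$\|f-\Pi f\|_\infty\le\int_0^T\|e^{-tL_0}L_0f\|_\infty\,dt+\|(e^{-TL_0}-\Pi)f\|_2\le4DT\|f\|_\infty+\frac1N\le\kappa\|f\|_\infty .$$
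Since $\|\Pi f\|_\infty\le m^{-1/2}$, we get $\|f-\Pi f\|_\infty\le2\kappa m^{-1/2}$ once $\kappa\le1/2$.

Let $Q_t$ be the common row of $\sqrt m\,\Pi U$ on cluster $t$. Every row of $\sqrt m\,U$ in that cluster is within $\varrho=2\kappa\sqrt k$ of $Q_t$. The square matrix $Q$ with rows $Q_t$ satisfies
$$\|I-Q^TQ\|=\|U-\Pi U\|^2\le k\varrho^2\to0 .$$
So distinct $Q_t$ are at distance $\sqrt2+o(1)$, and single linkage returns the clusters.

For $k$-means on the rows of $\sqrt m\,U$, the true partition costs at most $N\varrho^2=o(m)$. If some $Q_t$ had no center within $1/4$, the cost would be at least $m(1/4-\varrho)^2$. So each $Q_t$ has its own optimal center within $1/4$, and assignment to the nearest center returns the clusters. ∎

### D.3 Proof of Theorem 2

In cases (a) and (b) we have $h<\tan\psi$, so $R=R(1)\in(0,1)$ is defined. From (2),
$$R>\sin\psi\iff\arcsin(h\cos\psi)>2\psi-\tfrac\pi2\iff h\cos\psi>-\cos2\psi\iff\beta<\beta_+ ,$$
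and likewise with all inequalities reversed.

**(a)** Here $\zeta_1<\cos\psi$, and (1) and (4) give $\gamma(\zeta_1)=\psi$. Fix $\zeta\in(\zeta_1,\cos\psi)$, so that $\gamma(\zeta)>\psi$. By (F2), with high probability every $X^t$ has covering radius at most $\gamma(\zeta)$ in $S_t$. By Proposition 1(i), every pair in $X^t$ with $\xi\ge\zeta$ is then accepted in both orders.

Lemma 8 gives every row a true positive rate of at least $p/3=(1-\zeta^2)^{d/2}e^{o(d)}$. Theorem 4(i) with $b=1$ bounds that rate by $2G^d$, for each fixed $G>R$. Letting $\zeta\downarrow\zeta_1$ and $G\downarrow R$ proves that the rate is $R^{d+o(d)}$.

Now assume $\mathrm{aff}\le a<1$, and put $\epsilon=(1-a^2)/2$. For $s\ne t$, the quadratic form $\|x\|^2-\|P_sx\|^2$ on $S_t$ has eigenvalues in $[0,1]$ with average at least $2\epsilon$. So at least $\epsilon d$ of them are at least $\epsilon$. By (F4), for $x\in X^t$ and $\delta<1/e$,
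$$\mathbb P\big(1-\|P_sx\|^2\le\epsilon^2\delta\big)\le(e\delta)^{\epsilon d/2}.$$
Fix $\delta$ small enough for a union bound over all $Nk$ choices of $(x,s)$. Then, with high probability, $\|P_sx\|\le b:=\sqrt{1-\epsilon^2\delta}<1$ for every sample $x\notin X^s$.

Since $R(b)<R$, we can choose $G$ and $\zeta$ with
$$\max\{R(b),\sin\psi\}<G<\sqrt{1-\zeta^2}<R .$$
By Theorem 4(i), every row has at most $D=kmG^d$ false positives. By Lemma 8, every row has at least $pm/3$ true positives. Adding edges cannot decrease Laplacian eigenvalues, so every cluster of the CSC graph has second eigenvalue at least $g=(1-\zeta)pm/3$. The ratio
$$D/g=\big(G/\sqrt{1-\zeta^2}\big)^de^{o(d)}$$
is exponentially small, which proves the claim about false positives. Since $k=e^{o(d)}$ and $\log N=\Theta(d)$, we also have $k\kappa\to0$. Lemma 9 gives exact recovery.

**(b)** Choose $G\in(R,\sin\psi)$. By Theorem 4(ii), at most $N^2G^d$ pairs are accepted. They involve at most a fraction $2NG^d\le e^{-cd}$ of the samples.

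For the simultaneous statements, use Theorem 4 with $h=1$, where $R(1)=\sin2\psi$. If $q<4/3$, then $\sin2\psi<\sin\psi$ and the same argument applies. If $q<5/4$, then $\sin2\psi<\sin^2\psi$, so $G$ can be chosen with $N^2G^d\to0$.

**(c)** Here $\arctan h>\psi$. Fix $r\in(\psi,\arctan h)$. By (F2), with high probability every $X^t$ has covering radius at most $r$ in $S_t$. Every pair has $\gamma\ge\arctan h$, so Proposition 1(i) accepts all pairs within a subspace.

For the last claim, fix $k\ge2$ with $r+\arcsin(k^{-1/2})<\arctan h$. Let $l=\lfloor d/k\rfloor$ and $n=d+l$. Choose $k$ disjoint blocks of $l$ coordinates, and let $S_t$ consist of the vectors that vanish on block $t$. Then $\dim S_t=d$ and $\mathrm{aff}^2=1-l/d\to1-1/k$.

Every unit vector of $\mathbb R^n$ has squared norm at most $1/k$ on some block, so it is within angle $\arcsin(k^{-1/2})$ of some $S_t$. Thus $X$ has covering radius less than $\arctan h$ in $\mathbb R^n$. Proposition 1(i) with $S=\mathbb R^n$ shows that every pair is accepted. ∎
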